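# Minimum-Time Constrained Optimal Consensus in Multi-agent Systems with Second and Higher Order Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of agents with bounded inputs must meet at the minimizer of a sum of private convex functions. Each agent has to respect a private convex constraint at all times, and it measures its functions only at its own position. We determine how long this takes. For integrators of order $m\ge2$ in high dimension, the minimax time to reach accuracy $\varepsilon$ is of order
$$(R/U)^{1/m}\big(GR^2/(\rho\varepsilon)\big)^{2-3/m},$$
where $U$ bounds the inputs, $R$ the distances and $G$ the gradients, and $\rho$ is the Slater margin. The constants depend only on $m$. The lower bound covers every deterministic causal law, whatever memory, derivatives and communication it uses. For double integrators the best possible error is therefore of order $1/t^2$. We attain this rate with an explicit barrier law that needs only relative positions from the neighbors and allows distinct constraints and Hessians. For unconstrained problems we also find the optimal control energy for prescribed-time convergence and, up to a logarithm, the optimal time in fixed dimension.

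## 1. Introduction

In the optimal consensus problem, networked agents must rendezvous at the minimizer of a sum of convex functions, each of which belongs to one agent. For vehicles, the input acts on the acceleration or on a higher derivative, while the objective depends on the position. Rahili and Ren (2017) treated unconstrained double-integrator networks, and Xie and Lin (2017) obtained asymptotic convergence with bounded inputs.

Adibzadeh, Suratgar, Menhaj and Zamani (2017), whose paper is our starting point, added private inequality constraints by means of a vanishing barrier. They identified the indirect control of the position as the main difficulty of the second order case. Their position-only laws require a common constraint and identical Hessians, and they give neither a rate nor an input bound. Sun and Ren (2020) allowed distinct Hessians for single integrators, and Ma, Liang and Hong (2024) imposed safety constraints on heterogeneous agents.

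A second line of work studies rates of continuous-time optimization. Nesterov's flow has error $O(1/t^2)$ (Su, Boyd and Candès, 2016), and Gao and Martínez (2026) gave a safe accelerated flow for strongly convex problems. However, any such rate can be improved by rescaling time (Wibisono, Wilson and Jordan, 2016). The known limits fix the time scale in different ways. Muehlebach and Jordan (2020) normalize the linearization of a smooth autonomous system. Mudrik, Kaminer and Khargonekar (2026) count iterations. Abdel Aal et al. (2026) budget the gains for regulation to a known target. Bounds on path length (Bubeck et al., 2020; Gupta, Balakrishnan and Ramdas, 2021) correspond to agents without inertia.

For a physical agent, the time scale is fixed by the actuator. To our knowledge, the best rate that an agent with inertia can achieve on a static convex problem under an input bound was not known, even for one agent without constraints. We obtain the following minimax orders, where $\Gamma=GR^2/(\rho\varepsilon)$ and $\kappa$ is the condition number.

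| Quantity | Order $m\ge2$ | Double integrators |
|---|---|---|
| Time to accuracy $\varepsilon$ with private constraints, in high dimension (Theorem 3.3) | $(R/U)^{1/m}\,\Gamma^{2-3/m}$ | $\sqrt{R\Gamma/U}$ |
| Energy for exact convergence at time $T$, unconstrained, in high dimension (Theorem 5.1) | $R^2\kappa^{m-3/2}/T^{2m-1}$ | $R^2\sqrt\kappa/T^3$ |
| Time in dimension $n$ as $\varepsilon\to0$, unconstrained, up to a logarithm (Theorem 5.2) | $(R/U)^{1/m}\,n^{1-1/(2m)}$ | $n^{3/4}\sqrt{R/U}$ |

Two consequences stand out. Nesterov's flow is optimal among all laws with bounded acceleration. Also, inertia has an exponential cost, since single integrators need only time $O(\log(1/\varepsilon))$ on the same unconstrained problems (Remarks 1 and 2).

The exponent arises as follows. About $k=\Gamma^2$ directions must be discovered one after another. Each discovery requires a displacement $Rk^{-3/2}$ in a direction in which the agent has no momentum yet. On the other side, the time needed to pass through a sequence of points is governed by its second differences, and momentum methods have second differences of exactly this size.

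Several ingredients are borrowed. The hard function is that of Nemirovski (1994), smoothed locally in the spirit of Guzmán and Nemirovski (2015). The closest lower bound is the one for ball oracles by Carmon et al. (2020). Our iteration builds on the averaging scheme of Nesterov and Shikhman (2015) and Cutkosky (2019). Other sources are credited where they are used.

Section 2 collects the preliminaries. Section 3 states the main theorem and proves its lower bound. Section 4 constructs the optimal laws. Section 5 treats strong convexity and fixed dimension, and Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $[a]_+=\max\{a,0\}$. For a nonsmooth convex function, $\nabla$ denotes any subgradient. The integer $m\ge2$ is the order of the agents. Positive constants $c,C$ depend only on $m$ and may change from line to line. An agent is *at rest* if the first $m-1$ derivatives of its position vanish. The network is an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$.

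### 2.2 Convex Optimization

Let $\psi$ be convex, let $A\ge0$ and $a>0$, and suppose that $(A+a)w=Aw^-+az$. Adding the subgradient inequalities at $w$ for the points $w^-$ and $w^*$, with weights $A$ and $a$, gives
$$(A+a)\psi(w)-A\psi(w^-)\le a\psi(w^*)+a\nabla\psi(w)^\top(z-w^*)\quad\text{for all }w^*.\tag{1}$$

**Lemma 2.1.** *Let $\Phi,\gamma$ be convex, with $\Phi$ being $H$-Lipschitz, and let $w^*$ minimize $\Phi$ on $\{\gamma\le0\}$. If $\gamma(\hat w)\le-\sigma<0$ for some $\hat w\in B(w^*,D)$, then for all $w$,*
$$\Phi(w)-\Phi(w^*)\ge-(HD/\sigma)[\gamma(w)]_+.$$

*Proof.* Let $b=[\gamma(w)]_+$. The point $(\sigma w+b\hat w)/(\sigma+b)$ is feasible. Hence $\sigma(\Phi(w)-\Phi(w^*))\ge-b(\Phi(\hat w)-\Phi(w^*))\ge-bHD$. ∎

For $\delta>0$, let $\omega_1,\omega_2,\dots$ be independent random variables with a common smooth even density that is supported in $[-\delta,\delta]$ and bounded by $1/\delta$. Define the smoothed maximum
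$$S_\delta(\zeta_1,\dots,\zeta_q)=\mathbb E\max\{0,\zeta_1+\omega_1,\dots,\zeta_q+\omega_q\}.$$
The next two lemmas are standard. They are proved in the Appendix.

**Lemma 2.2.**

a. *$S_\delta$ is smooth, convex and 1-Lipschitz, and $\nabla^2S_\delta\preceq(2/\delta)I$.*

b. *$[\max_j\zeta_j]_+\le S_\delta(\zeta)\le[\max_j\zeta_j+\delta]_+$.*

c. *If $\zeta_l<\zeta_j-2\delta$ for all $l>j$, then $S_\delta(\zeta)=S_\delta(\zeta_1,\dots,\zeta_j)$.*

**Lemma 2.3.** *Let $\pi$ be a Gaussian measure with covariance $\sigma^2I$. Let $Y'\subseteq Y$ be convex bodies, and let $q',q$ be the means of $\pi$ conditioned on them.*

a. *If $q\notin Y'$, then $\pi(Y')\le(1-1/\mathrm e)\pi(Y)$.*

b. *$\|q'-q\|^2\le2\sigma^2\ln(\pi(Y)/\pi(Y'))$.*

### 2.3 Steering of Integrators

Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ near $1$. With this profile and an input bounded by $U$, an agent can move from rest to rest along a segment of length $r$ in time $C(r/U)^{1/m}$. The next lemma passes through a sequence of points without stopping.

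**Lemma 2.4.** *Given $w_0,\dots,w_K$, set $w_{-1}=w_0$, $w_{K+1}=w_K$ and $\Delta_k=w_{k+1}-2w_k+w_{k-1}$. For each $\tau>0$ there is a smooth curve $w$ on $[0,(K+1)\tau]$, at rest at both ends, with $w(k\tau)=w_k$. On $[k\tau,(k+1)\tau]$ it depends only on $w_{k-1},w_k,w_{k+1}$, stays within $\|\Delta_k\|$ of the segment $[w_k,w_{k+1}]$, and satisfies*
$$\|w^{(m)}\|\le C\|\Delta_k\|/\tau^m.$$

*Proof.* For $s\in[0,1]$, let
$$w((k+s)\tau)=w_k+s(w_k-w_{k-1})+s\chi(s)\Delta_k.$$
Near each junction, the two adjacent pieces are the same affine function of time. The curve differs from $w_k+s(w_{k+1}-w_k)$ by $s(\chi(s)-1)\Delta_k$. Since $m\ge2$, only the term containing $\Delta_k$ contributes to $w^{(m)}$. ∎

## 3. The Speed Limit of Optimal Consensus

Consider $N\ge1$ agents, initially at rest, with dynamics
$$x_i^{(m)}(t)=u_i(t),\qquad x_i(t)\in\mathbb R^n.$$
They must meet at a solution $x^*$ of
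$$\min_x\ F(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i=1,\dots,N.$$
We write $F^*=F(x^*)$. An *instance* consists of the functions and the initial positions.

*Assumption 1.* The functions $f_i,g_i$ are convex and twice continuously differentiable, with $\|\nabla f_i\|\le G$ and $\|\nabla g_i\|\le1$.

*Assumption 2 (Slater's condition).* The ball $B(0,R)$ contains the initial positions, a solution $x^*$, and a point $\hat x$. For all $i$, we have $g_i(x_i(0))\le-\rho$ and $g_i(\hat x)\le-\rho$, where $0<\rho\le R/16$.

*Assumption 3.* The graph is connected.

The bound $\rho\le R/16$ is a normalization, since $\rho$ can always be decreased. A law may depend on the graph and on all numerical parameters. It learns about the functions only by measuring them.

**Definition 3.1.** A *local law* assigns locally square-integrable inputs to every instance of a given class, subject to the following condition. Suppose that two instances have the same initial positions. Suppose also that, for each $i$, their functions $f_i,g_i$ agree on a neighborhood of the path $x_i([0,t])$ generated for the first instance. Then the inputs for the two instances agree almost everywhere on $[0,t]$.

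This includes every well-posed feedback, continuous or sampled, that uses values and derivatives of any order at the agents' positions. Memory, computation and communication are unrestricted. Gradient, Newton, primal-dual and estimator-based laws are all covered when they are driven by such measurements.

**Definition 3.2.** A law *achieves accuracy $\varepsilon$ in time $T$* if, for every instance satisfying Assumptions 1–3:

- $\|u_i\|\le U$ and $g_i(x_i)\le0$ on $[0,T]$ for all $i$;
- at time $T$ all agents are at rest at one point $x$, and $F(x)\le F^*+\varepsilon$.

We denote by $T_m(\varepsilon)$ the infimum of such $T$ over local laws.

**Theorem 3.3.** *Let $0<\varepsilon\le G\rho$ and $\Gamma=GR^2/(\rho\varepsilon)$. For every $N$ and every connected graph,*
$$c\,(R/U)^{1/m}\,\Gamma^{2-3/m}\ \le\ T_m(\varepsilon)\ \le\ C\,(R/U)^{1/m}\,\Gamma^{2-3/m}.$$
*The upper bound holds in every dimension. The lower bound holds for $n\ge m\Gamma^2$, even if one requires only $\|u_1\|\le U$, $g_1(x_1(T))\le0$ and $F(x_1(T))\le F^*+\varepsilon$.*

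The upper bound is proved in Section 4.1. For the lower bound, take an integer $k\ge1$ with $n\ge(m+2)k$, fix a unit vector $e_0$, and set
$$\delta=R/(30k^{3/2}).$$
A *frame* is an orthonormal family $e=(e_1,\dots,e_{2k})$ orthogonal to $e_0$. Define
$$\phi_e(x)=S_\delta(\zeta_1,\dots,\zeta_{2k}),\qquad\zeta_j=e_j^\top x+5\delta(2k-j),\qquad x_e=-10k\delta\sum_{j=1}^{2k}e_j.$$
Lemma 2.2b and the choice of $\delta$ give
$$\phi_e\ge0,\qquad\phi_e(x_e)=0,\qquad\|x_e\|\le R/2,\qquad\phi_e(0)\le10k\delta.\tag{2}$$

**Lemma 3.4.** *Consider instances indexed by frames, with all agents starting at the origin. Suppose that only one function of agent 1 depends on the frame, and that it has the form $\lambda\phi_e+\psi$ with fixed $\lambda$ and $\psi$. For every local law and every $T>0$, there is a frame for which either*
$$\int_0^T\|u_1\|^2dt\ge\delta^2k^{2m}T^{1-2m}\tag{3}$$
*or*
$$|e_j^\top x_1(T)|\le\delta\quad\text{for all }j\ge k.\tag{4}$$
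*In the second case, $\phi_e(x_1(T))\ge4k\delta$.*

*Proof.* Write $x=x_1$ and $X(t)=\{x(t),\dot x(t),\dots,x^{(m-1)}(t)\}$. Each frame produces a trajectory, from which we define times as follows. Set $t_0=0$, and let $P_l$ be the Taylor polynomial of $x$ of degree $m-1$ at $t_{l-1}$. Let $t_l$ be the first time in $[t_{l-1},T]$ with $\|x(t)-P_l(t)\|=\delta$, or $T$ if there is none.

We construct, for $j=1,\dots,k$, a frame with the property
$$e_l,\dots,e_{2k}\ \perp\ X(t_{l-1})\qquad\text{for }1\le l\le j.\tag{5}$$
For $j=1$ any frame works, because $X(0)=\{0\}$.

Suppose that (5) holds, and let $l\le j$ and $t\in[t_{l-1},t_l]$. Since $P_l(t)$ lies in the span of $X(t_{l-1})$,
$$|e_p^\top x(t)|\le\delta\qquad\text{for all }p\ge l.\tag{6}$$
Hence $\zeta_p\le\zeta_l-3\delta$ at $x(t)$ for all $p>l$. By Lemma 2.2c, $\phi_e$ equals $S_\delta(\zeta_1,\dots,\zeta_l)$ on a neighborhood of $x(t)$.

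If $j<k$, replace $e_{j+1},\dots,e_{2k}$ by orthonormal vectors that are orthogonal to $e_0,\dots,e_j$ and to $X(t_1),\dots,X(t_j)$. This is possible because $2k+1+mj\le n$. The new frame also satisfies (6) along the old path. The old and new functions therefore agree near $x([0,t_j])$. By Definition 3.1, the trajectory on $[0,t_j]$ is unchanged, and so are $t_1,\dots,t_j$. Thus the new frame satisfies (5) with $j+1$.

Now take the frame obtained for $j=k$. If $t_k=T$, then (6) gives (4), and $\phi_e(x(T))\ge\zeta_k\ge4k\delta$.

Otherwise the deviation reaches $\delta$ on each of the $k$ intervals. Put $\tau_l=t_l-t_{l-1}$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\delta^2\le\tau_l^{2m-1}\int_{t_{l-1}}^{t_l}\|u_1\|^2dt.$$
Since $\sum_l\tau_l\le T$, Jensen's inequality gives $\sum_l\tau_l^{1-2m}\ge k(k/T)^{2m-1}$. This proves (3). ∎

*Proof of the lower bound in Theorem 3.3.* The hypotheses imply $\Gamma\ge(R/\rho)^2\ge16R/\rho\ge256$. Let $k=\lfloor(\Gamma/61)^2\rfloor$. Then $(m+2)k\le n$ and $\sqrt k\ge\Gamma/87\ge R/(6\rho)$. Start all agents at the origin, and take
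$$f_i(x)=G\,e_0^\top x,\qquad g_1(x)=\tfrac12\phi_e(x)-\frac{4\rho}R\Big(e_0^\top x+\frac R2\Big),\qquad g_i\equiv-\rho\ \ (i\ge2).$$
Assumption 1 holds. By (2), $g_1(0)\le R/(6\sqrt k)-2\rho\le-\rho$, so we may take $\hat x=0$. Every feasible point satisfies $e_0^\top x+R/2\ge R\phi_e(x)/(8\rho)\ge0$. Thus $x^*=x_e-(R/2)e_0\in B(0,R)$ is a solution, Assumption 2 holds, and
$$F(x)-F^*\ge\frac{GR}{8\rho}\,\phi_e(x)\qquad\text{whenever }g_1(x)\le0.$$

Apply Lemma 3.4. Alternative (4) would give
$$F(x_1(T))-F^*\ge\frac{GR^2}{60\rho\sqrt k}>\varepsilon.$$
So (3) holds. Its left side is at most $U^2T$, and therefore
$$T\ge k(\delta/U)^{1/m}=\big(R/(30U)\big)^{1/m}k^{1-3/(2m)}\ge c(R/U)^{1/m}\Gamma^{2-3/m}.\qquad∎$$

*Remark 1.* Constraints are not the cause of the polynomial rate. Take $m=2$, $N=1$, no constraint, and $f=G\phi_e$. By Lemma 3.4, for some frame the error at time $T$ is at least $2GR/(15\sqrt k)$ whenever $\sqrt k>30UT^2/R$. Hence, for $UT^2\ge R$ and in high dimension, every local law with $\|u\|\le U$ has worst-case error at least $cGR^2/(UT^2)$.

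Nesterov's flow $\ddot x+\frac3t\dot x+\frac U{2G}\nabla f(x)=0$, started at rest at the origin, has error at most $4GR^2/(Ut^2)$ (Su et al., 2016). Integrating $\frac{d}{dt}(t^3\dot x)$ gives $\|\dot x\|\le Ut/8$, so $\|\ddot x\|\le U$. This flow is therefore optimal up to a constant factor.

*Remark 2.* Single integrators behave very differently. A gradient flow started within distance $R$ of a minimizer has speed at most $\min\{G,R/s\}$ and error at most $R^2/(2s)$ at time $s$ (Brézis, 1973). For $\varepsilon\le GR$, its length up to accuracy $\varepsilon$ is therefore at most $R(1+\ln(GR/\varepsilon))$. A single integrator that follows this curve at speed $U$ converges exponentially, at a rate independent of the dimension.

## 4. Optimal Consensus at the Speed Limit

### 4.1 Case I: Agents That Communicate

We first steer one vehicle from a strictly feasible point. The constraint is tightened by a margin that shrinks at the same rate as the error.

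**Lemma 4.1.** *Let $\Phi$ be convex and $H$-Lipschitz, and let $\gamma$ be convex and 1-Lipschitz. Let $w^*\in B(w_0,D)$ minimize $\Phi$ on $\{\gamma\le0\}$. Suppose that $\gamma(w_0)\le-\sigma$ with $0<\sigma\le D$. Let $0<\eta\le HD$ and $Q=HD^2/(\sigma\eta)$.*

*Using finitely many measurements of values and subgradients at its position, a vehicle with $\|w^{(m)}\|\le U$ can move from rest at $w_0$ to rest at a point $w\in B(w^*,5D)$ with $\Phi(w)\le\Phi(w^*)+\eta$. It keeps $\gamma<0$ and needs time at most $C(D/U)^{1/m}Q^{2-3/m}$.*

*Proof.* Set
$$J=\lceil264Q\rceil,\quad K=J^2,\quad\Lambda=\frac{4HD}\sigma,\quad s=\frac D{4\Lambda J^3},\quad A_0=\frac{64DJ^3}\sigma.$$
Define $p>0$ by $p(p+1)/2=A_0$. Since $Q\ge D/\sigma\ge1$, we have $1\le p\le K$. Put $a_k=k+p$ and $A_k=a_k(a_k+1)/2$. Then $A_k=A_{k-1}+a_k$ and $K^2/2\le A_K\le3K^2$.

Starting from $z_1=w_0$, define for $k=1,\dots,K$
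$$w_k=\frac{A_{k-1}w_{k-1}+a_kz_k}{A_k},\qquad h_k=\nabla\Phi(w_k)+\lambda_k\nabla\gamma(w_k),\qquad z_{k+1}=z_k-sa_kh_k.$$
Here $\lambda_k=\Lambda$ if $A_k\gamma(w_k)+A_0\sigma>0$, and $\lambda_k=0$ otherwise. Note that $\|h_k\|\le2\Lambda$.

*Feasibility and accuracy.* With $\Phi^*=\Phi(w^*)$, consider the Lyapunov function
$$V_k=A_k(\Phi(w_k)-\Phi^*)+\Lambda\big[A_k\gamma(w_k)+A_0\sigma\big]_++\frac{\|z_{k+1}-w^*\|^2}{2s}.$$
By convexity of $[\cdot]_+$, the second term increases at step $k$ by at most $\lambda_k(A_k\gamma(w_k)-A_{k-1}\gamma(w_{k-1}))$. By (1) and $\gamma(w^*)\le0$, the first two terms together increase by at most $a_kh_k^\top(z_k-w^*)$. This cancels against the cross term in the third term, so
$$V_k-V_{k-1}\le\tfrac12sa_k^2\|h_k\|^2\le8s\Lambda^2K^2.$$
As $V_0\le A_0HD+D^2/(2s)$, we obtain for all $k\le K$
$$V_k\le A_0HD+4\Lambda DJ^3\le\Lambda A_0\sigma/2.\tag{7}$$

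If $\gamma(w_k)\ge0$, then Lemma 2.1 would give $V_k\ge\Lambda A_0\sigma$, contrary to (7). Hence $w_k$ is feasible and all three terms of $V_k$ are nonnegative. Bounding each of them by (7) yields
$$\gamma(w_k)\le-\frac{A_0\sigma}{2A_k}\le-\frac{10D}J,\qquad\|z_{k+1}-w^*\|\le4D,\qquad\Phi(w_K)-\Phi^*\le\frac{256HD^2}{\sigma J}.\tag{8}$$
By convexity, every $w_k$ also lies in $B(w^*,4D)$.

*Second differences.* Let $v_k=w_k-w_{k-1}$. The recursion gives $v_1=0$ and
$$v_{k+1}=\frac{a_k-1}{a_k+2}\,v_k-\frac{2a_k}{a_k+2}\,s\,h_k.$$
The last term has norm at most $D/J^3$. Hence $\|v_k\|\le kD/J^3$ and $\|v_{k+1}-v_k\|\le4D/J^3$.

*Braking.* We have $\|v_K\|=(a_K/A_K)\|z_K-w_{K-1}\|\le16D/K$. Append $J$ points with increments $v_{K+j}=(1-j/J)v_K$. They lie within $8D/J$ of $w_K$. By (8), the last point is in $B(w^*,5D)$ and has error at most $264HD^2/(\sigma J)\le\eta$.

Every point of the extended sequence satisfies $\gamma\le-2D/J$. Every second difference, including those at the two ends, has norm at most $16D/J^3<2D/J$. The curve of Lemma 2.4 is therefore strictly feasible. It is causal, because $w_{k+1}$ depends only on measurements at $w_1,\dots,w_k$. The input bound holds with $\tau=C(D/(UJ^3))^{1/m}$. The total time is then $(K+J+1)\tau\le C(D/U)^{1/m}J^{2-3/m}$. ∎

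The agents start at different points, and each of these may violate the other agents' constraints. One additional coordinate lets us treat the whole network as a single vehicle.

*Proof of the upper bound in Theorem 3.3.* In the first phase, the agents follow a common virtual point $w=(\alpha,y)\in\mathbb R\times\mathbb R^n$ through
$$x_i=y+\alpha\,x_i(0)/R.$$
Each map $w\mapsto x_i$ has norm at most $\sqrt2$, and $w_0=(R,0)$ gives the initial positions. Let
$$\Phi(w)=|\alpha|,\qquad\gamma(w)=\tfrac12\Big(\max_ig_i(x_i)+\frac\rho2\Big).$$
Then $w^*=(0,\hat x)$ is a constrained minimizer. Apply Lemma 4.1 with $H=1$, $D=2R$, $\sigma=\eta=\rho/4$ and input bound $U/2$. Here $Q=64R^2/\rho^2\le64\Gamma$.

The agents keep $g_i(x_i)<-\rho/2$ and stop within $\rho/4$ of a point $y\in B(\hat x,10R)$. They then move straight to $y$, keeping $g_i\le-\rho/4$.

In the second phase the agents move together. Apply Lemma 4.1 with $\Phi=F$, $\gamma=\max_ig_i$, $H=G$, $D=12R$, $\sigma=\rho/4$ and $\eta=\varepsilon$. Now $Q=576\Gamma$. Adding the times proves the bound.

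Each sample requires at most one sum and one maximum over the network, and neighbors can compute these along a spanning tree. Since $\chi=0$ on $[0,1/2]$, the exchange may take half a sampling period. ∎

### 4.2 Case II: Double Integrators That Sense Only Relative Positions

For $m=2$, the optimal dependence on time needs no communication. We combine Nesterov's flow with an inverse barrier (Fiacco and McCormick, 1990) and a smoothed exact penalty.

Rescale so that $R=G=1$; the parameters $\rho$ and $U$ are then divided by the original $R$. With $s=1+\nu t$ and $\beta=2N(1+2/\rho)$, consider
$$u_i=-\frac{3\nu}s\,\dot x_i-\nu^2q_i,\qquad q_i=\nabla f_i(x_i)+\frac{\nabla g_i(x_i)}{s^4g_i(x_i)^2}+\beta\sum_{j\in\mathcal N_i}\frac{s^2(x_i-x_j)}{\sqrt{1+s^4\|x_i-x_j\|^2}}.\tag{9}$$

**Theorem 4.2.** *Under Assumptions 1–3 there are constants $M,M'$, depending only on $N$ and $R/\rho$, with the following property. For $\nu=\sqrt{U/(2M)}$, the closed loop under (9) has a unique global solution, with $\|u_i\|\le U$ and $g_i(x_i)<0$ at all times. In the original units, for all $i,j$ and $t>0$,*
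$$\|x_i(t)-x_j(t)\|\le\frac{M'R^2}{Ut^2},\qquad|F(x_i(t))-F^*|\le\frac{M'GR^2}{Ut^2}.$$

*Proof.* The right side of (9) is locally Lipschitz where all $g_i(x_i)<0$. Consider the maximal solution in this set, and let primes denote $d/ds$. Then $x_i''+\frac3sx_i'+q_i=0$, so $z_i=x_i+\frac s2x_i'$ satisfies $z_i'=-\frac s2q_i$. Choose the Lyapunov function
$$V=s^2\sum_i\big(f_i(x_i)-f_i(x^*)\big)+\sum_i\frac1{-s^2g_i(x_i)}+\beta\sum_{\{i,j\}\in\mathcal E}\sqrt{1+s^4\|x_i-x_j\|^2}+2\sum_i\|z_i-x^*\|^2.$$
For a differentiable convex function $\psi$,
$$(s^2\psi(x_i))'=2s\big[\psi(x_i)+\nabla\psi(x_i)^\top(z_i-x_i)\big]\le2s\big[\psi(x^*)+\nabla\psi(x_i)^\top(z_i-x^*)\big].$$
Moreover, $(s^2(x_i-x_j))'=2s(z_i-z_j)$. Since $g_i(x^*)\le0$, the first three terms of $V$ have derivative at most $2s\sum_iq_i^\top(z_i-x^*)$. The derivative of the last term is exactly the negative of this quantity. Hence $V$ is nonincreasing. By Assumptions 1 and 2, its initial value is at most a constant $V_0(N,\rho)$.

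Let $d=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|$ and fix an agent $l$. Connectivity gives $\|x_l-x_i\|\le d$, and so $g_i(x_l)\le d$, for all $i$. By Lemma 2.1 and the Lipschitz bound,
$$F(x_l)-F^*\ge-2d/\rho,\qquad\sum_i\big(f_i(x_i)-f_i(x^*)\big)\ge N(F(x_l)-F^*)-Nd.$$
Substituting into $V\le V_0$ gives
$$\frac\beta2s^2d+\sum_i\frac1{-s^2g_i(x_i)}\le V_0,\qquad Ns^2(F(x_l)-F^*)\le V_0.$$
These inequalities give the stated rates, as well as $g_i(x_i)\le-1/(V_0s^2)$ and $\|q_i\|\le M:=1+V_0^2+N\beta$.

Integrating $(s^3x_i')'=-s^3q_i$ from rest gives $\|x_i'\|\le sM/4$. Thus $\|u_i\|\le\frac74\nu^2M\le U$. On bounded time intervals the state remains bounded and away from the constraint boundaries, so the solution is global. ∎

By Theorem 3.3, no local law can improve on the rate $1/t^2$ uniformly in the dimension.

## 5. Optimal Consensus at Arbitrarily High Accuracy

The time in Theorem 3.3 diverges as $\varepsilon\to0$. We now determine the cost in two settings where it stays finite. In this section there are no constraints, and neighbors communicate without delay. The agents can therefore gather at the origin and then move as one vehicle that measures $F$ and $\nabla F$.

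### 5.1 Case I: Strongly Convex Objectives

Consider instances in which the $f_i$ are convex and twice continuously differentiable, $\mu I\preceq\nabla^2F\preceq LI$, and $B(0,R)$ contains $x^*$ and the initial positions. Put $\kappa=L/\mu$.

We replace the pointwise input bound by an energy cost. Let $W_m(T)$ be the infimum of the worst-case value of $\max_i\int_0^T\|u_i\|^2dt$, over local laws that bring all agents to rest exactly at $x^*$ at time $T$.

**Theorem 5.1.** *For every $T>0$,*
$$c\,R^2\kappa^{m-3/2}\,T^{1-2m}\le W_m(T)\le C\,R^2\kappa^{m-3/2}\,T^{1-2m}.$$
*The upper bound holds in every dimension. The lower bound holds for $n\ge m\sqrt\kappa$, even if one requires only $\|x_1(T)-x^*\|\le R/100$.*

*Proof. Lower bound.* If $\kappa<256$, take a quadratic whose minimizer is at distance $R$ from the start. Covering the distance $0.99R$ from rest already needs energy $cR^2T^{1-2m}$.

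Otherwise let $k=\lfloor\sqrt\kappa/16\rfloor$ and
$$\tilde F(x)=\phi_e(x)+\frac{4k\delta}{R^2}\|x\|^2.$$
By Lemma 2.2a, the ratio of the upper and lower Hessian bounds of $\tilde F$ is at most $1+225k^2\le\kappa$. Let $F=\mu R^2\tilde F/(8k\delta)$, $f_1=NF$, and $f_i=0$ for $i\ge2$.

From $\tilde F(x^*)\le\tilde F(x_e)$ and (2), we get $\|x^*\|\le R/2$ and $\phi_e(x^*)\le k\delta$. Lemma 2.2b then gives $e_j^\top x^*\le-\frac32k\delta$ for $k\le j\le3k/2$. Alternative (4) of Lemma 3.4 would imply
$$\|x_1(T)-x^*\|\ge\sqrt{k/2}\cdot k\delta/2>R/100.$$
So (3) holds, and the energy is at least $R^2k^{2m-3}T^{1-2m}/900$.

*Upper bound.* Say that a rest-to-rest maneuver has *cost* $b$ if it can be performed in any time $T$ with energy at most $b^{2m}T^{1-2m}$. Costs add under finite or countable concatenation, as one sees by allotting time in proportion to cost. By Lemma 2.4, a sequence $w_0,\dots,w_K$ with $\sum_k\|\Delta_k\|^2\le Z^2$ has cost
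$$CZ^{1/m}(K+1)^{1-1/(2m)}.\tag{10}$$

Suppose that the vehicle rests at $p_0=z_0\in B(x^*,r)$. We use the method of Nesterov (1983):
$$w_k=p_{k-1}+\frac2{k+1}(z_{k-1}-p_{k-1}),\quad d_k=\frac{\nabla F(w_k)}L,\quad p_k=w_k-d_k,\quad z_k=z_{k-1}-\frac k4d_k.$$
Let $V_k=\frac{k(k+1)}{8L}(F(p_k)-F^*)+\frac12\|z_k-x^*\|^2$. Inequality (1) and the bound $F(p_k)\le F(w_k)-\frac L2\|d_k\|^2$ give $V_k-V_{k-1}\le-k^2\|d_k\|^2/32$. Consequently,
$$\sum_kk^2\|d_k\|^2\le16r^2,\qquad\|z_k-x^*\|\le r,\qquad\|p_k-x^*\|\le\sqrt{8\kappa}\,r/k.\tag{11}$$
An estimate of the first kind appears in Shi et al. (2022). A gradient step does not increase the distance to $x^*$, so by induction $w_k,p_k\in B(x^*,r)$.

Put $v_k=\frac2{k+2}(z_k-p_k)$. Then $\|v_k\|\le4r/(k+2)$, and
$$w_{k+1}-w_k=v_k-d_k,\qquad v_k=\frac{k-1}{k+2}\,v_{k-1}+\frac{4-k}{2(k+2)}\,d_k.$$
It follows that $\|w_{k+1}-w_k\|\le8r/k$ and, for $k\ge2$,
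$$\|w_{k+1}-2w_k+w_{k-1}\|\le12r/k^2+2\|d_k\|+\|d_{k-1}\|.$$

Traverse each block $2^j\le k\le2^{j+1}$ from rest to rest. By (11), its second differences, including the two boundary terms, satisfy $\sum\|\Delta_k\|^2\le Cr^24^{-j}$. By (10), the block has cost $Cr^{1/m}2^{j(1-3/(2m))}$.

We also have $\|w_{k+1}-x^*\|\le\|p_k-x^*\|+\|v_k\|\le7\sqrt\kappa\,r/k$. Stopping at the first power of two above $15\sqrt\kappa$ therefore leaves the vehicle at rest in $B(x^*,r/2)$. The cost so far is $Cr^{1/m}\kappa^{(2m-3)/(4m)}$.

Repeat with $r=R,R/2,R/4,\dots$. Together with the initial gathering, the total cost is $CR^{1/m}\kappa^{(2m-3)/(4m)}$, which gives the stated energy. The input is square integrable, so the state has a limit at time $T$. The states at the restart times show that this limit is rest at $x^*$. ∎

*Remark 3.* Under the pointwise bound $\|u_i\|\le U$, Theorem 5.1 shows that double integrators need time at least $c\kappa^{1/8}\sqrt{R/U}$. In high dimension, no finite-time or exponential guarantee under saturation can therefore be uniform in the condition number.

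### 5.2 Case II: Fixed Dimension

Let $T_m^\circ(\varepsilon)$ be the time of Definition 3.2 for the unconstrained instances, that is, those with $g_i\equiv-\rho$.

**Theorem 5.2.** *For every $n\ge1$,*
$$c(R/U)^{1/m}\,n^{1-1/(2m)}\le\sup_{\varepsilon>0}T_m^\circ(\varepsilon)\le C(R/U)^{1/m}\,(n\ln 2n)^{1-1/(2m)}.$$

The upper bound uses Gaussian centroids as in Bubeck et al. (2020), and inflated bodies as in Liu, Paes Leme and Schneider (2021).

*Proof. Lower bound.* If $n\le m$, the time needed to cover a distance of order $R$ already gives the bound. Otherwise choose $k=\lfloor n/(m+1)\rfloor$ mutually orthogonal subspaces of dimension $m+1$, and let $e_j$ be a unit vector in the $j$-th. Set
$$a=\frac R{2\sqrt k},\qquad\tau=\Big(\frac a{2U}\Big)^{1/m},\qquad M=8k^m,\qquad\delta=\frac a{10M^k},\qquad\zeta_j=\frac{a+e_j^\top x}{M^j}.$$
Start all agents at the origin, with $f_1=G\,S_\delta(\zeta_1,\dots,\zeta_k)$ and $f_i=0$ for $i\ge2$. The minimum value $0$ is attained at $-2a\sum_je_j\in B(0,R)$.

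Suppose that $T\le k\tau$. Then $\|x_1\|\le ak^m/2$ on $[0,T]$. For $j=1,2,\dots$ in turn, as long as $(j-1)\tau<T$, choose $e_j$ orthogonal to the $m$ state vectors of agent 1 at time $(j-1)\tau$. On $[(j-1)\tau,j\tau]\cap[0,T]$ we then have $|e_j^\top x_1|\le a/2$. Hence
$$\zeta_j\ge\frac a{2M^j},\qquad\zeta_l\le\frac a{4M^j}\quad(l>j),$$
whatever the later unit vectors are. By Lemma 2.2c and Definition 3.1, later choices do not alter the trajectory on this interval, so the construction is consistent.

At time $T$, the error is at least $Ga/(2NM^k)$. Every smaller accuracy therefore needs time at least $k\tau\ge c(R/U)^{1/m}n^{1-1/(2m)}$.

*Upper bound.* We maintain a closed convex set $P$, initially $\mathbb R^n$. A *query* at $q$ intersects $P$ with $\{x:\nabla F(q)^\top(x-q)\le-\varepsilon\}$. It removes $B(q,r)$ from $P$ for every $r<\varepsilon/G$. By convexity, it removes $x^*$ only if $F(q)<F^*+\varepsilon$.

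Let $\theta=(c_0/n^2)^m$ and $\ell=n\ln(2/\theta)$. Choose $c_0=c_0(m)\le1/2$ so small that $8\ell\theta^{1/m}\le1/2$ for all $n$. Then $1\le\ell\le Cn\ln2n$.

The following procedure $\mathrm{Clear}(o,r)$ starts and ends at rest at $o$, and leaves $P\cap B(o,r)$ empty. If $r<\varepsilon/G$, it queries $o$. Otherwise, let $\pi$ be the Gaussian measure with mean $o$ and covariance $(r^2/\ell)I$, and repeat these steps while $P\cap B(o,r)\ne\emptyset$:

1. Form the body $Y=(P\cap B(o,r))+B(0,\theta r)$.
2. Move to the mean $q$ of $\pi$ conditioned on $Y$.
3. Run $\mathrm{Clear}(q,\theta r)$.

Finally, return to $o$.

We bound the duration by induction on the recursion depth, which is finite. Let $Y_1\supseteq Y_2\supseteq\cdots$ be the bodies formed in one call, with means $q_j$. Put $Y_0=B(o,2r)$ and $q_0=o$. Each $Y_j\subseteq Y_0$ contains a ball of radius $\theta r$, and the density of $\pi$ varies on $Y_0$ by a factor of at most $\mathrm e^{2\ell}$. Hence
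$$\pi(Y_j)/\pi(Y_0)\ge(\theta/2)^n\mathrm e^{-2\ell}=\mathrm e^{-3\ell}.$$

Step 3 ensures that $q_j\notin Y_{j+1}$ for $j\ge1$. By Lemma 2.3a, the loop runs at most $8\ell$ times. By Lemma 2.3b, $\sum_j\|q_{j+1}-q_j\|^2\le6r^2$. Hölder's inequality now bounds the worst-case duration $\mathcal T(r)$ by
$$\mathcal T(r)\le C\ell^{1-1/(2m)}(r/U)^{1/m}+8\ell\,\mathcal T(\theta r).$$
Since $8\ell\theta^{1/m}\le1/2$, induction gives $\mathcal T(r)\le2C\ell^{1-1/(2m)}(r/U)^{1/m}$, independently of $\varepsilon$.

After $\mathrm{Clear}(0,R)$, the point $x^*$ has been removed from $P$. The queried point with the smallest value of $F$ therefore has accuracy $\varepsilon$. It lies in $B(0,4R)$, and the agents move there. ∎

## 6. Conclusion

We determined the minimax time of constrained optimal consensus for integrators of every order $m\ge2$, up to constants that are independent of the network and the dimension. For double integrators the optimal error is of order $1/t^2$. A barrier law attains this rate with bounded inputs and relative position measurements, without common constraints or identical Hessians. For unconstrained double integrators, not knowing the minimizer multiplies the energy by order $\sqrt\kappa$ under strong convexity, and the time by about $n^{3/4}$ in dimension $n$.

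Some questions remain open. The lower bounds are proved for deterministic laws. The constant of the position-only law depends on $N$, and its dependence on $R/\rho$ is not optimized. Theorem 5.2 has a logarithmic gap. Finally, we do not know whether the exponent $1/8$ in Remark 3 can be attained under a pointwise input bound.

## 7. Appendix

*Proof of Lemma 2.2.* The function $S_\delta$ is a mollification of a convex 1-Lipschitz function, so it is smooth, convex and 1-Lipschitz. Part b follows from Jensen's inequality and $|\omega_j|\le\delta$. In part c, the terms with $l>j$ never attain the maximum.

It remains to bound the Hessian. The derivative $p_j=\partial_jS_\delta$ is the probability that term $j$ attains the maximum. Conditioning on the other variables gives $0\le\partial_jp_j\le1/\delta$. This probability is nonincreasing in $\zeta_l$ for $l\ne j$, and it is nondecreasing when all coordinates increase equally. Thus $\sum_{l\ne j}|\partial_lp_j|\le\partial_jp_j$, and Gershgorin's theorem gives the bound $2/\delta$. ∎

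*Proof of Lemma 2.3.* A log-concave density gives mass at least $1/\mathrm e$ to every closed halfspace that contains its mean (Lovász and Vempala, 2007, Lemma 5.12). A halfspace that contains $q$ and misses $Y'$ proves part a.

For part b, let $X$ have law $\pi$ conditioned on $Y$, and set
$$\Psi(a)=\ln\mathbb E\exp\big(a^\top(X-q)\big)-\sigma^2\|a\|^2/2.$$
Up to an affine term, $\Psi(a)$ equals $\ln\pi(Y-\sigma^2a)$. This is concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Both $\Psi$ and its gradient vanish at $0$, so $\Psi\le0$. Restricting the expectation to $Y'$ and applying Jensen's inequality gives
$$\ln\big(\pi(Y')/\pi(Y)\big)+a^\top(q'-q)\le\sigma^2\|a\|^2/2.$$
Take $a=(q'-q)/\sigma^2$. ∎
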